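# A linear number of scenarios for the robust 1-center location problems on dynamic trees with fixed vertex weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many discrete scenarios are needed to replace a dynamic tree network in the minmax regret 1-center location problem. The tree has $n$ vertices with fixed positive weights, and its edge lengths are positive linear functions of one parameter. We prove that the optimal value of the absolute 1-center problem has at most $20n$ linear pieces. Hence $O(n)$ scenarios give the maximum regret of every point exactly, and this order is best possible. The optimal value of the vertex problem can have $\Omega(n^2)$ pieces, yet $O(n)$ scenarios again suffice. As a consequence, we solve the absolute minmax regret problem in $O(n\log n)$ time, which is optimal for computing its value by algebraic computation trees, and the vertex problem in $O(n\log^4 n)$ time. The linear bound on the pieces fails if lengths may be negative or weights may vary.

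**Keywords** Minmax regret · Center problem · Parametric optimization · Breakpoints

**Mathematics Subject Classification** 90B80 · 90C31 · 90C17

## 1 Introduction

A facility usually stays in place while the travel times around it change. The minmax regret criterion therefore compares a location, in every scenario, with the best location for that scenario. The cost of this comparison depends on how complicated the optimal value is as a function of the scenario.

Dearing and Francis (1974) expressed the optimal value of the 1-center problem on a tree as a maximum over pairs of vertices. Averbakh and Berman (2000) and Burkard and Dollani (2002) treated the minmax regret problem with independent interval data. Seyyedi Ghomi and Baroughi (2022) considered two other models: a finite list of scenarios, and dynamic data, in which weights and lengths are linear in a common parameter. In the dynamic model they treat the optimal value as an envelope of $O(n^2)$ functions. They give running times $O(n^5)$ and $O(n^3)$ for the absolute and vertex minmax regret problems.

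Parametric problems on trees were studied by Fernández-Baca and Slutzki (1989), and parametric medians by Erkut and Tansel (1992). Carlson and Eppstein (2006) bounded the number of breakpoints of the maximum weight rooted subtree problem by $2n$. Leiß (2025) studied median and center problems on graphs and trees with parametric edge lengths; we had access only to part of the abstract of that thesis. For unit weights, the optimal 1-center value is half the diameter. A folklore argument, using centroid decomposition and sums of convex envelopes, bounds its number of pieces by $O(n\log n)$; it is familiar from Codeforces problem 1019E. We know of no better earlier bound, even for unit weights.

In this paper we connect the two models of Seyyedi Ghomi and Baroughi by asking how many scenarios a dynamic tree is worth. For fixed positive weights and positive linear lengths, the answer is $O(n)$, and this is tight for the absolute problem. The folklore argument cannot give this bound: it ignores the signs of the lengths, and we show that it is tight when negative lengths are allowed.

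Section 2 fixes the notation, and Sect. 3 proves the main combinatorial theorem. Sections 4 and 5 apply it to the absolute and vertex problems. Section 6 gives the algorithms, Sect. 7 shows that the assumptions are needed, and Sect. 8 concludes.

## 2 Problem statement

Let $T=(V,E)$ be a tree with $V=\{v_1,\dots,v_n\}$ and $n\ge2$. Vertex $v_i$ has a fixed weight $w_i>0$, and we put $q_i=1/w_i$. Edge $e$ has length $l_e(t)=a_et+b_e$, which is positive on $I=[l,u]$. These assumptions hold unless stated otherwise. A point of an edge divides it in a ratio that does not depend on $t$, and $d^t$ denotes the distance at $t$. Define

$$f(x,t)=\max_i w_id^t(x,v_i),\qquad r(t)=\min_{x\in T}f(x,t),\qquad r_V(t)=\min_{x\in V}f(x,t).$$

The absolute and the vertex minmax regret problems are to minimize, over $x\in T$ and $x\in V$ respectively,

$$R(x)=\max_{t\in I}\,\big(f(x,t)-r(t)\big),\qquad R_V(x)=\max_{t\in I}\,\big(f(x,t)-r_V(t)\big).$$

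Note that $f(x,\cdot)$ is convex. A *piece* of a piecewise linear function is a maximal interval on which it is linear, and a *breakpoint* is a common end of two pieces.

**Lemma 2.1** (Dearing and Francis 1974) *For nonnegative lengths,*

$$r(t)=\max_{i\ne j}\frac{d^t(v_i,v_j)}{q_i+q_j}.$$

In particular, $r$ is convex and piecewise linear.

**Lemma 2.2** (see Sharir and Agarwal 1995) *A sequence on $N$ symbols with no subsequence $a,b,a,b$, where $a\neq b$, consists of at most $2N-1$ maximal runs of equal symbols.*

## 3 Critical pairs along a convex function

In this section the lengths need only be nonnegative. Let $\rho$ be any convex function on $I$, and put

$$g_{ij}(t)=d^t(v_i,v_j)-(q_i+q_j)\rho(t)\qquad(i\ne j).$$

Let $M(t)$ be the set of pairs $\{i,j\}$ that maximize $g_{ij}(t)$. Fix points $t_1<\dots<t_K$ of $I$, and number the vertices so that $q_1\le\dots\le q_n$.

We first normalize the tree. Root it at any vertex, and attach to each $v_i$ a new leaf, called $i$, by an edge of constant length $\varepsilon_i>0$. Insert edges of length zero and suppress nodes with one child, so that every inner node has exactly two children.

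Let $h_z(t)$ be the distance of node $z$ from the root, and let $i\wedge j$ be the lowest common ancestor of $i$ and $j$. Put $\varphi_i=h_i-q_i\rho$. Measured between the new leaves, $g_{ij}$ increases by $\varepsilon_i+\varepsilon_j$ and becomes

$$g_{ij}=\varphi_i+\varphi_j-2h_{i\wedge j}.\tag{1}$$

Choose the $\varepsilon_i$ small and generic. Then at every $t_k$ the values $\varphi_i$ are distinct, and (1) has a unique maximizing pair $P_k$, which belongs to the original set $M(t_k)$. We use two facts.

* **(F1)** At every $t$, the value $h_z(t)$ does not decrease as $z$ moves down the tree.
* **(F2)** If $i<j$, then $\varphi_j-\varphi_i$ plus any linear function is concave.

Write $P_k=\{a_k,b_k\}$ with $\varphi_{a_k}(t_k)>\varphi_{b_k}(t_k)$. Call $a_k$ the *leader*, $b_k$ the *follower* and $z_k=a_k\wedge b_k$ the *apex* of the index $k$. The first lemma is a weighted form of the observation of Handler (1973) that a vertex farthest from the root is an end of a longest path.

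**Lemma 3.1** *If $\varphi_c(t_k)>\varphi_{b_k}(t_k)$, then $c\wedge b_k=z_k$. Moreover, $a_k$ maximizes $\varphi_i(t_k)$ over all leaves $i$.*

*Proof* Drop the index $k$ and evaluate at $t_k$. Let $c\ne a$ satisfy $\varphi_c>\varphi_b$. From $g_{ac}<g_{ab}$ and (1) we get $h_{a\wedge c}>h_z$. Both $a\wedge c$ and $z$ are ancestors of $a$, so by (F1) the node $a\wedge c$ lies strictly below $z$. Hence $c\wedge b=z$. Now $g_{cb}<g_{ab}$ gives $\varphi_c<\varphi_a$. □

A *block* is a maximal interval of indices with the same leader. By Lemma 3.1 and (F2), the sequence of leaders has no subsequence $j,i,j$ with $i<j$. Lemma 2.2 shows that there are at most $2n-1$ blocks.

In the next two lemmas we assume that $P_1,\dots,P_K$ are distinct. Then the followers within a block are distinct. The *type* of an index $k$ is the pair $(b_k,z_k)$. The following count is similar in spirit to the linear bounds for forbidden submatrices of Füredi and Hajnal (1992).

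**Lemma 3.2** *At most $7n-2$ types occur.*

*Proof* Choose one index of each type that occurs. Let $S_j$ be the set of chosen indices with follower $j$, and let $m_j=|S_j|$. The indices in $S_j$ have distinct apexes.

Suppose that $m=m_j\ge6$. Write $S_j=\{k_1<\dots<k_m\}$ and $J_j=[k_2,k_{m-1}]$. We claim that

$$|J_j\cap S_i|\le1\qquad\text{for all } i<j.\tag{2}$$

If $k\in S_j$ and $\varphi_i(t_k)>\varphi_j(t_k)$, then $z_k=i\wedge j$ by Lemma 3.1. This can happen for at most one $k\in S_j$. Thus $\varphi_j>\varphi_i$ holds at one of $t_{k_1},t_{k_2}$ and at one of $t_{k_{m-1}},t_{k_m}$. By (F2), it holds at $t_k$ for every $k\in J_j$. By Lemma 3.1 again, every $k\in J_j\cap S_i$ has apex $i\wedge j$. This proves (2).

We now process $j=n,n-1,\dots,1$ while maintaining a family of intervals that covers $\{1,\dots,K\}$. The invariant is that, just before $j$ is processed, each interval contains at most one element of $S_i$ for every $i\le j$. Initially the family consists of the blocks, and the invariant holds.

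If $m_j\le5$, do nothing. Otherwise, for each $p=3,\dots,m_j-2$, take an interval of the family that contains $k_p$. It contains neither $k_{p-1}$ nor $k_{p+1}$. So these $m_j-4$ intervals are distinct and lie inside $J_j$. Replace them by $J_j$. The family remains a cover, the invariant is preserved by (2), and the size of the family drops by $m_j-5$.

The family starts with at most $2n-1$ members and never becomes empty. Therefore $\sum_j\max\{m_j-5,0\}\le2n-2$, and so $\sum_jm_j\le7n-2$. □

Call an index *inner* if it is neither the first nor the last index of its type.

**Lemma 3.3** *A block contains at most three inner indices.*

*Proof* Consider a block with leader $a$ and an inner index $k$ in it, with follower $j$. Choose $k'<k<k''$ of the same type as $k$. Since the followers in a block are distinct, $k'$ precedes the whole block and $k''$ follows it. Let $s$ be an index of the block whose follower $i$ satisfies $i<j$. We claim that

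$$z_s\in\{a\wedge a_{k'},\ a\wedge a_{k''}\},\quad\text{and } z_s \text{ lies strictly below } z_k.\tag{3}$$

The function

$$g_{aj}-g_{ai}=\varphi_j-\varphi_i-2h_{z_k}+2h_{z_s}$$

is concave by (F2), and it is negative at $t_s$. So it is negative at $t_{k'}$ or at $t_{k''}$. By symmetry assume the former, and put $c=a_{k'}$. If $c\ne i$, then at $t_{k'}$ we have

$$0<g_{cj}-g_{ci}=\varphi_j-\varphi_i-2h_{z_k}+2h_{c\wedge i}.$$

Comparing the two expressions gives $h_{c\wedge i}>h_{z_s}$. By (F1), the node $c\wedge i$ lies strictly below $z_s=a\wedge i$. This is also true if $c=i$. Consequently $a\wedge c=z_s$.

Finally, $a\wedge j=c\wedge j=z_k$, and $z_k$ has only two children. So $a$ and $c$ descend from the same child of $z_k$, and $a\wedge c$ lies strictly below $z_k$. This proves (3).

By the second part of (3), the inner indices of a block have distinct apexes. Now let $k$ be the inner index with the largest follower. The first part of (3) leaves only two possible apexes for all the others. □

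**Theorem 3.4** *Let the weights be fixed and positive, the lengths linear and nonnegative on $I$, and $\rho$ convex. Let $t_1<\dots<t_K$ be points of $I$.*

1. *If $M(t_1),\dots,M(t_K)$ are pairwise disjoint, then $K\le20n$.*
2. *In any case, $M(t_k)\cap M(t_{k+1})=\emptyset$ for fewer than $40n$ indices $k$.*

*Proof* If the pairs $P_k$ are distinct, each type has at most two indices that are not inner. Lemmas 3.2 and 3.3 then give

$$K\le2(7n-2)+3(2n-1)<20n.$$

This proves part 1.

In general, apply this count to one index for each distinct pair. It shows that the sequence $P_1,\dots,P_K$ has at most $20n$ symbols. For any two pairs $P$ and $Q$, the function $g_P-g_Q$ is convex or concave, so $P,Q,P,Q$ is not a subsequence. By Lemma 2.2, $P_k\ne P_{k+1}$ for fewer than $40n$ indices. Since $P_k\in M(t_k)$, part 2 follows. □

## 4 Dynamic robust absolute 1-center location problem with minmax regret criterion

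**Theorem 4.1** *For fixed positive weights and nonnegative linear lengths, $r$ has at most $20n$ pieces. If $S$ consists of $l$, $u$ and the breakpoints of $r$, then*

$$R(x)=\max_{t\in S}\,\big(f(x,t)-r(t)\big)\qquad\text{for all } x\in T.$$

*Proof* Take $\rho=r$, and let $t_k$ be an interior point of the $k$th piece. By Lemma 2.1, a pair $\{i,j\}\in M(t_k)$ defines a linear function $d^t(v_i,v_j)/(q_i+q_j)$ that is at most $r$ and equals $r$ at $t_k$. So this function equals $r$ on the whole piece. Different pieces have different slopes. Hence the sets $M(t_k)$ are pairwise disjoint, and Theorem 3.4 applies.

On each piece $f(x,\cdot)-r$ is convex, so its maximum is attained at an end of the piece. □

**Example 4.2** Let $I=[0,1]$, let $A,B\subset[0,1]$ be finite and nonempty, and let all weights be one. The tree $T(A,B)$ has an edge $yz$ of length $4$. For each $a\in A$ it has a leaf attached to $y$ by an edge of length $2+2at-a^2$. Leaves for $B$ are attached to $z$ in the same way. The longest pendant edge at $y$ has length

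$$H_A(t)=2+t^2-\operatorname{dist}(t,A)^2\in[1,3],$$

and $H_B$ is defined likewise. Thus $r=2+(H_A+H_B)/2$, and the center lies on $yz$ at distance $2+(H_B-H_A)/2$ from $y$.

Take $B=\{0\}$ and $A=\{\frac1{4m},\frac3{4m},\dots,\frac{4m-1}{4m}\}$, so that $n=2m+3$. Then $r$ has $2m$ pieces. The regret of the leaf $a$ at $t$ is $5+2at-a^2-H_A(t)/2$. Its slope is $2a-a'$, where $a'$ is the element of $A$ nearest to $t$. For each of the $m$ elements $a<1/2$, this regret is therefore maximized only at $t=2a$. So every set of scenarios that reproduces $R$ has at least $(n-3)/2$ elements.

## 5 Dynamic robust vertex 1-center location problem with minmax regret criterion

The function $r_V$ can be much more complicated than $r$.

**Example 5.1** In $T(A,B)$, let $A$ and $B$ be the even and the odd multiples of $1/(2m)$ in $[0,1]$. At consecutive multiples, the center lies on opposite sides of the midpoint of $yz$, at distance $1/(8m^2)$ from it. Subdivide $yz$ by $m$ vertices that are closer than this to the midpoint. The center sweeps across all of them $2m$ times. For unit weights, $r_V-r$ is the distance from the center to the nearest vertex, so it has at least $2m(m-1)$ breakpoints. Hence $r_V$ has $\Omega(n^2)$ pieces.

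Most of these pieces do not affect the regret. Let $\bar r$ be the largest convex function on $I$ with $\bar r\le r_V$. It is piecewise linear, it satisfies $\bar r\ge r>0$, and it equals $r_V$ at $l$, at $u$ and at each of its own breakpoints.

**Theorem 5.2** *For fixed positive weights and positive linear lengths, $\bar r$ has fewer than $80n$ breakpoints. If $S_V$ consists of these breakpoints, $l$ and $u$, then for all $x\in V$,*

$$R_V(x)=\max_{t\in I}\,\big(f(x,t)-\bar r(t)\big)=\max_{t\in S_V}\,\big(f(x,t)-r_V(t)\big).$$

*Proof* The function $f(x,\cdot)-\bar r$ is at least $f(x,\cdot)-r_V$. It attains its maximum on $S_V$, where the two functions agree. This gives the formula.

The graph of $r$ lies on at most $20n$ lines, and a line contains at most two corners of the graph of a convex function. Thus at most $40n$ breakpoints $s$ of $\bar r$ satisfy $\bar r(s)=r(s)$.

Now let $s$ be a breakpoint with $\bar r(s)>r(s)$, and use the notation of Sect. 3 with $\rho=\bar r$. We show that $M(s-\varepsilon)$ and $M(s+\varepsilon)$ are disjoint for all small $\varepsilon>0$. Theorem 3.4(2), applied to all the points $s\pm\varepsilon$, then shows that there are fewer than $40n$ such breakpoints.

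Put $\delta_i(x,t)=d^t(x,v_i)-q_i\bar r(t)$, and choose $y\in V$ with $f(y,s)=\bar r(s)$. Then $\delta_i(y,s)\le0$ for all $i$, with equality on a nonempty set $A$ of indices. None of the vertices indexed by $A$ is $y$. If two of them were separated by $y$, Lemma 2.1 would give $r(s)\ge\bar r(s)$. So there is an edge $yy'$ whose removal leaves components $Y\ni y$ and $Y'\ni y'$, with all of these vertices in $Y'$. Let $\ell>0$ be its length at $s$, and fix $c\in A$.

Every $v_i\in Y'$ has $\delta_i(y',s)\le-\ell$. Since $f(y',s)\ge\bar r(s)$, some $v_a\in Y$ has $\delta_a(y',s)\ge0$. Hence

$$g_{ac}(s)=\delta_a(y',s)+\delta_c(y',s)\ge-\ell.$$

A pair inside $Y'$ has $g_{ij}(s)\le-2\ell$. A pair inside $Y$ has

$$g_{ij}(s)\le\delta_i(y,s)+\delta_j(y,s)<\delta_i(y,s)=g_{ic}(s).$$

By continuity, for $t$ near $s$ every pair in $M(t)$ consists of some $v_i\in Y$ and some $v_j\in Y'$. For such pairs $g_{ij}(t)=\delta_i(y,t)+\delta_j(y,t)$, so $j$ maximizes $\delta_j(y,t)$ over $Y'$.

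For $t$ near $s$, the maximum of $\delta_j(y,t)$ over all vertices is attained only in $A$. It is nonnegative because $f(y,t)\ge\bar r(t)$. Therefore the end $v_j\in Y'$ of any pair in $M(t)$ satisfies

$$w_jd^s(y,v_j)=\bar r(s),\qquad w_jd^t(y,v_j)\ge\bar r(t).$$

A pair common to $M(s-\varepsilon)$ and $M(s+\varepsilon)$ would thus give a linear function that equals $\bar r$ at $s$ and is at least $\bar r$ at $s\pm\varepsilon$. This is impossible at a breakpoint of a convex function. □

## 6 Algorithms for the dynamic robust 1-center location problems

We work on the real RAM and use two published results.

* Two convex polyhedra in $\mathbb R^3$, given by their boundary structure, can be intersected in linear time (Chazelle 1992). Unbounded polyhedra are clipped by a symbolic box, as usual.
* After linear preprocessing, a point can be located in a convex planar subdivision of size $m$ with $O(\log m)$ tests against lines (Kirkpatrick 1983).

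**Lemma 6.1** *The function $r$ can be computed in $O(n\log n)$ time. Within the same time one can build a structure that returns, together with maximizing vertices,*

1. *the whole function $f(x,\cdot)$ for any $x\in T$, in $O(n)$ time;*
2. *the value $f(y,t)$ for any $y\in V$ and $t\in I$, in $O(\log^2n)$ time, where every comparison involving $t$ tests the sign of a linear function of $t$.*

*Proof* Reduce the maximum degree to three by splitting vertices into copies of the same weight, joined by edges of length zero. We use a standard hierarchy of subtrees, called clusters, starting with $T$. A *boundary vertex* of a cluster is one that meets an edge outside it. Each cluster will have at most two.

Cut a cluster $C$ with $m\ge2$ edges at a centroid. If it has two boundary vertices, also cut it at the median of these two vertices and the centroid. This gives at most five children. Each has at most two boundary vertices and at most $(m+1)/2\le 3m/4$ edges.

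For each boundary vertex $z$ of $C$, store the epigraph of the convex function

$$G_{C,z}(t,s)=\max_{v_i\in C}w_i\big(d^t(z,v_i)+s\big),\qquad (t,s)\in I\times\mathbb R.$$

It is a polyhedron of size $O(m)$. If paths from $z$ enter the child $A$ at $z_A$, then

$$G_{C,z}(t,s)=\max_AG_{A,z_A}\big(t,\,s+d^t(z,z_A)\big).$$

So the polyhedron is an intersection of at most five affine images of stored polyhedra, and it is found in $O(m)$ time.

For children $A\neq B$, let the paths from $A$ to $B$ leave $A$ at $z_A$ and enter $B$ at $z_B$. Eliminating $s$ gives

$$\max_{v_i\in A,\,v_j\in B}\frac{d^t(v_i,v_j)}{q_i+q_j}=\min_s\,\max\Big\{G_{A,z_A}(t,s),\ G_{B,z_B}\big(t,\,d^t(z_A,z_B)-s\big)\Big\}.$$

The graph of this function is the lower outline of the projection of an intersection of two polyhedra. It is found in $O(m)$ time.

The optimal value function of $C$ is the maximum of at most ten such functions and of the optimal value functions of the children. By Theorem 4.1, the latter also have $O(m)$ pieces, so the maximum is computed in $O(m)$ time. Each of the $O(\log n)$ levels therefore costs $O(n)$.

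For a query point $x$, fix an edge containing it and consider the clusters that contain this edge. Their other children cover the rest of the tree. Such a child $A$, entered at $z$, contributes $G_{A,z}(t,d^t(x,z))$ to $f(x,t)$. As a function of $t$, this is a plane section of a stored polyhedron. The cluster sizes decrease geometrically, so computing the sections and merging them from the bottom up takes $O(n)$ time.

For a single $t$, we instead perform $O(\log n)$ point locations of the points $(t,d^t(y,z))$ in the projected polyhedra. □

**Lemma 6.2** *Let $F=\max_iF_i$, where $F_i$ is continuous on $T$ and nondecreasing along every path that starts at $v_i$. After $O(n\log n)$ preprocessing of $T$, one can find an edge containing both a minimizer of $F$ over $T$ and a minimizer over $V$. This takes $O(\log^2n)$ time and $O(\log n)$ evaluations of $F$ at vertices, each with a maximizing index.*

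*Proof* This is the centroid search of Kariv and Hakimi (1979). Let $x$ be the centroid of the current subtree, and let $F(x)=F_i(x)$. If $x=v_i$, then $x$ is optimal. Otherwise every point $x'$ outside the branch at $x$ toward $v_i$ has $F(x')\ge F_i(x')\ge F(x)$. We keep only this branch, including $x$. The centroids are precomputed, and the branch is identified in $O(\log n)$ time from preorder numbers. □

The lemma applies to $R$ with $R_i(x)=\max_t\,(w_id^t(x,v_i)-r(t))$. By Lemma 6.1(1), one evaluation of $R$ takes $O(n)$ time.

**Algorithm 1:** Find an absolute minmax regret center.

1. Compute $r$ and its slopes $\sigma_1<\dots<\sigma_K$.
2. Find an edge that contains a minimizer of $R$. Denote its points by $x_\lambda$, $0\le\lambda\le1$, and write $w_id^t(x_\lambda,v_i)=\alpha_i(\lambda)t+\beta_i(\lambda)$. Here $\alpha_i$ and $\beta_i$ are linear.
3. For each nonconstant $\alpha_i$, keep the solutions of $\alpha_i(\lambda)=\sigma_k$, $1\le k\le K$, as an implicit sorted list. Set $\Lambda=[0,1]$.
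4. Let $\mu$ be the weighted median of the middle entries of the nonempty lists, the weights being the list sizes. If $\mu$ is interior to $\Lambda$, evaluate $R(x_\mu)$ and keep the part of $\Lambda$ on the side of the maximizing vertex. From each list, delete its middle entry and all entries beyond it if they lie, with $\mu$, on one side of the interior of $\Lambda$. Repeat until all lists are empty.
5. Minimize $\max_iR_i(x_\lambda)$ over $\Lambda$.

**Theorem 6.3** *For fixed positive weights and positive linear lengths, the absolute minmax regret problem can be solved in $O(n\log n)$ time. Computing its optimal value requires $\Omega(n\log n)$ operations in the algebraic computation tree model, even for unit weights.*

*Proof* Steps 1 and 2 take $O(n\log n)$ time. As in Lemma 6.2, the interval $\Lambda$ always contains a minimizer. A round of Step 4 takes $O(n)$ time and deletes at least a quarter of the remaining entries. There are $O(n^2)$ entries, so there are $O(\log n)$ rounds.

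Afterwards no nonconstant $\alpha_i$ takes a value $\sigma_k$ in the interior of $\Lambda$. Hence the maximum defining $R_i(x_\lambda)$ is attained at a single $t\in S$ throughout $\Lambda$, and this $t$ is found by binary search. Step 5 thus minimizes a maximum of $n$ linear functions, in $O(n\log n)$ time.

For the lower bound, use $T(A,B)$ with $0\in A\cap B$. The optimal regret is zero exactly when the center does not move, that is, when $H_A-H_B$ is constant. Since $H_A(0)=H_B(0)$, this means $A=B$. Testing equality of two sets of $n$ reals requires $\Omega(n\log n)$ operations (Ben-Or 1983). □

For the vertex problem we must compute $\bar r$ without constructing $r_V$.

**Lemma 6.4** *Let $\sigma\in\mathbb R$, let $t^*$ minimize $r(t)-\sigma t$, and let the edge $e$ contain an absolute center $c^*$ for $t^*$. Then the minimum of $f(y,t)-\sigma t$ over $V\times I$ is attained with $y$ an end of $e$.*

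*Proof* Let $(z,t')$ attain the minimum $\gamma$, and put $L(t)=\sigma t+\gamma$. We have $r\le L$ at $t'$, hence also at $t^*$. By convexity, $r\le L$ on the interval $J$ between them.

Suppose that $z$ is not an end of $e$. Let $y$ be the end of $e$ nearer to $z$, and let $Z$ be the component of $T-y$ containing $z$. Let $F_1(t)$ and $F_2(t)$ be the maxima of $w_id^t(y,v_i)$ over $v_i\in Z$ and over $v_i\notin Z$, respectively. Then

$$F_1(t^*)\le f(c^*,t^*)\le L(t^*),\qquad F_2(t')\le f(z,t')=L(t').$$

If both $F_1$ and $F_2$ exceeded $L$ at a point of $J$, Lemma 2.1 would give $r>L$ there. So the nonempty closed sets $\{t\in J:F_1(t)\le L(t)\}$ and $\{t\in J:F_2(t)\le L(t)\}$ cover $J$, and they must intersect. At a common point, $f(y,t)-\sigma t\le\gamma$. □

**Theorem 6.5** *For fixed positive weights and positive linear lengths, the vertex minmax regret problem can be solved in $O(n\log^4n)$ time.*

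*Proof* We first find, for a given $\sigma$, a point at which a line of slope $\sigma$ supports the graph of $r_V$ from below. Such a point lies on the graph of $\bar r$. Find $t^*$ by binary search. Find $e$ in $O(\log^3n)$ time by applying Lemmas 6.1(2) and 6.2 to $f(\cdot,t^*)$.

For each end $y$ of $e$, minimize the convex function $f(y,t)-\sigma t$ by parametric search (Megiddo 1979). That is, run the query of Lemma 6.1(2) at the unknown minimizer, and resolve each comparison by an ordinary query at the root of its linear function. The maximizing vertex returned by that query gives a subgradient, which shows on which side a minimizer lies. We end with an interval that contains a minimizer and on which $f(y,\cdot)$ is linear. This takes $O(\log^4n)$ time, and by Lemma 6.4 the better end of $e$ gives the required point.

Now construct $\bar r$ by the method of Eisner and Severance (1976). Start with its values at $l$ and $u$, which are given by Lemma 6.2. For two consecutive known points, call the above procedure with the slope of their chord. The call either confirms the chord or finds a new point of $\bar r$ below it. At most one point is found in the interior of each piece, since this requires the slope of that piece. By Theorem 5.2, $O(n)$ calls suffice.

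Finally, by Theorem 5.2 and Lemma 6.1(1), $R_V$ can be evaluated from $\bar r$ in $O(n)$ time. Lemma 6.2 finds its minimizer over $V$ in $O(n\log n)$ further time. □

## 7 Negative edge lengths and dynamic vertex weights

**Proposition 7.1** *If the linear lengths may be negative, the worst-case number of pieces of $\max_{i\ne j}d^t(v_i,v_j)$ is $\Theta(n\log n)$.*

*Proof* The upper bound is the folklore argument. In the hierarchy of Lemma 6.1, the longest path between two children of a cluster with $m$ edges is a sum of two envelopes of $O(m)$ lines and a linear function. So $O(n\log n)$ lines suffice in total.

For the lower bound, take a complete binary tree of depth $h$ and $I=[0,3^h]$. Label the leaves by the numbers $x=\sum_{k<h}x_k3^k$ with $x_k\in\{0,1\}$, where nodes of depth $k$ branch on $x_k$. Give an inner node of depth $k$ the height $-9^k/4$. Give the leaf $x$ the height $N+2xt-x^2$, where $N$ is so large that a longest path always joins two leaves. The length of an edge is the height of the child minus the height of the parent.

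If the lowest common ancestor of $x$ and $x'$ has depth $k$, then

$$d^t(x,x')=2N+2t^2-2\Big(t-\frac{x+x'}2\Big)^2-\frac{(x-x')^2-9^k}{2}.$$

Since $|x-x'|\ge3^k$, none of these lines rises above the parabola $2N+2t^2$. Each of the $h2^{h-1}$ pairs differing in exactly one digit gives a tangent at $t=(x+x')/2$. These points are distinct, because the ternary digits of $x+x'$ determine such a pair. Every one of these tangents therefore gives a piece. □

**Proposition 7.2** *For every even $n$ there is a path with fixed positive lengths and positive linear weights on which each of $n^2/4$ pairs is, on some open interval, the unique maximizer in Lemma 2.1.*

*Proof* Let $n=2m$, $I=[1,2]$ and $1<\tau_1<\dots<\tau_m<2$. Place $m$ vertices at the point $0$ of a line, with weights $(1+\eta)(2\tau_k-t)/\tau_k^2$. These are multiples of tangents to $1/t$. Let $W(t)$ be their maximum.

Choose $\tau_k'>\tau_k$ so that the $k$th weight alone is largest on $[\tau_k,\tau_k']$. Then choose $\eta>0$ so small that $W(\tau_k')<1/\tau_k'$ for all $k$. Note that $W(\tau_k)>1/\tau_k$.

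Place $m$ more vertices at the points $1+s_p$, where $0<s_1<\dots<s_m<\varepsilon$, with weights $1-s_p(1+t)$. For small $\varepsilon$ only pairs between the two groups matter, and

$$\frac1{r(t)}=\min_p\Gamma(s_p,t),\qquad \Gamma(s,t)=\frac1{1+s}\left(\frac1{W(t)}+\frac1{1-s(1+t)}\right).$$

We have $\partial_s\Gamma(0,t)=t-1/W(t)$. So for small $\varepsilon$ the unique minimizing index is $p=1$ at $\tau_k$ and $p=m$ at $\tau_k'$.

As a function of $s$, $\Gamma$ is a strictly convex function divided by a positive linear one. The minimum is therefore always attained at one index or at two consecutive indices. By continuity, every $p$ is the unique minimizer on an open subinterval of $[\tau_k,\tau_k']$. This gives $m^2$ pairs. The strict inequalities survive when the first $m$ vertices are moved slightly apart. □

## 8 Conclusion

For fixed positive weights and positive linear lengths, a dynamic tree can be replaced exactly by $O(n)$ discrete scenarios in both minmax regret 1-center problems. This gives running times $O(n\log n)$ for the absolute problem and $O(n\log^4n)$ for the vertex problem. Both bounds on the number of scenarios follow from one count of critical pairs along a convex function.

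We have not optimized the constants: the worst-case number of pieces of $r$ lies between $n-O(1)$ and $20n$. Its exact value remains open, as does the existence of an $O(n\log n)$ algorithm for the vertex problem.
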